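# Determinantal designs for maximum-entropy remote sampling under a least-eigenvalue condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing $s$ of $n$ observable Gaussian variables so as to learn as much as possible about any number of unobservable targets. We assume that the correlation matrix of the observables, conditioned on the targets, has least eigenvalue at least $\gamma>0$. We prove that every random design can be replaced by a determinantal design with the same inclusion probabilities while keeping an explicit fraction $\alpha(\gamma)$ of its expected information. The replacement does not depend on the targets. The proof uses a new concave relaxation. For fixed $\gamma$ and $\varepsilon$, and a fixed number of budget constraints with nonnegative coefficients, we obtain a randomized polynomial-time algorithm with expected ratio $\alpha(\gamma)-\varepsilon$. For every rational $\gamma\in(0,1]$, we show that the ratio $\alpha(\gamma)+\varepsilon$ is unattainable, even without side constraints, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

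## 1. Introduction

Let $N$ and $T$ be disjoint sets of $n$ observing points and $t$ target points. The associated random variables are jointly Gaussian, with positive-definite covariance matrix $C$. Up to constants, the entropy of $S\subseteq N$ is $H(S):=\operatorname{ldet}C[S,S]$, where $\operatorname{ldet}:=\ln\det$. Its entropy given the targets is $H_T(S):=\operatorname{ldet}R[S,S]$, where

$$R:=C[N,N]-C[N,T]\,C[T,T]^{-1}C[T,N]$$

is the *residual* covariance matrix. Observing $S$ lowers the entropy of $T$ by $f(S):=H(S)-H_T(S)$. The Maximum-Entropy Remote-Sampling Problem of Anstreicher, Fampa, Lee and Williams [2] is

$$\text{MERSP}:\qquad z:=\max\{f(S):S\subseteq N,\ |S|=s\}.$$

Its constrained version, the CMERSP, also requires

$$\sum_{j\in S}a_{ij}\le b_i,\qquad i=1,\dots,m.\tag{1}$$

In [2], the MERSP is shown to be NP-hard, and a spectral bound and a continuous NLP bound are developed for branch-and-bound. Ponte, Fampa and Lee [21] recently strengthened the NLP bound. Closely related relaxations for design with correlated errors appear in [14,20]. We ask how close to $z$ any efficiently computable bound or design can be guaranteed to come.

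As noted in [2], $f$ is neither submodular nor supermodular. When $R$ is diagonal it is submodular, and the greedy algorithm has ratio $1-1/e$ [16]; this can be improved under bounded curvature [23]. For one target and the squared multiple correlation, Das and Kempe [7] proved the greedy ratio $1-e^{-\lambda}$, where $\lambda$ is a least sparse eigenvalue of the correlation matrix of the observables. Jagalur-Mohan and Marzouk [13] gave greedy guarantees for correlated errors in terms of submodularity ratios. For maximizing $H(S)$ alone, Nikolov [17] obtained an additive guarantee, and Çivril and Magdon-Ismail [6] proved inapproximability.

Our concern is the general case, with many targets and correlated residuals. We assume only that

$$R\succeq\gamma\operatorname{Diag}(R),\qquad 0<\gamma\le1.\tag{2}$$

Every instance satisfies (2) for some $\gamma$. If independent measurement error accounts for at least a fraction $\gamma$ of the variance of each observation, then (2) holds for all targets that are independent of those errors. Define

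$$\psi(\xi):=\min_{\beta>0}\{\ln(1+\beta\xi)+\beta-1-\ln\beta\},\qquad \alpha(\gamma):=\inf_{\rho>0}\frac{\psi(\gamma\rho)}{\ln(1+\rho)}.\tag{3}$$

The function $\psi$ is known as the mean of $\ln(1+\xi\lambda)$ under the Marchenko–Pastur law for square matrices [24], although we use only (3). We have $\alpha(\gamma)=\gamma$ exactly when $\gamma\le1/2$, and always $\alpha(\gamma)>1-e^{-\gamma}$. Numerically, $\alpha(3/4)\approx0.682$ and $\alpha(1)\approx0.786$.

In Section 2, we show that for rational $\gamma$ no polynomial-time algorithm improves on the ratio $\alpha(\gamma)$ by a constant, for either bounds or designs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Sections 3 and 4 contain the main inequality. For $x\in[0,1]^N$, let $\hat f(x)$ be the greatest value of $\mathbb E f(S)$ over random sets $S$ with marginals $\Pr(j\in S)=x_j$. This is the concave envelope of $f$, and so the tightest possible concave relaxation. We construct an efficiently computable concave function $g$ and a determinantal distribution $\mu_x$ with marginals $x$ such that, under (2),

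$$\alpha(\gamma)\hat f(x)\ \le\ g(x)\ \le\ \mathbb E_{\mu_x}f(S)\ \le\ \hat f(x).\tag{4}$$

The distribution $\mu_x$ is determined by $x$ and $C[N,N]$, so one random design satisfies (4) for all targets at once. For monotone submodular functions, independent sampling keeps a fraction $1-1/e$ of the concave envelope [5]. Inequality (4) plays that role for remote sampling, without submodularity.

In Section 5, we use (4) to attain the expected ratio $\alpha(\gamma)-\varepsilon$ in polynomial time, for fixed $\gamma$ and $\varepsilon$. This covers the MERSP, and also the CMERSP with $|S|\le s$, fixed $m$ and nonnegative coefficients. Arbitrary linear constraints can be met in expectation.

Several ingredients have precedents. Determinantal rounding of design relaxations is used in [8,17,19]. Relaxations with an inner minimization over a diagonal scaling appear in [1,18], and the spectral bound of [2] is also minimized over such a scaling. Our reduction starts from a multi-prover form of Label Cover in the manner of Feige [9], and it shares the use of Hadamard matrices with [6].

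**Notation.** Rescaling the observables does not change $f$, so we assume that $R$ has unit diagonal. Then (2) reads $R\succeq\gamma I$. From now on $C$ stands for $C[N,N]$, and $\alpha$ for $\alpha(\gamma)$. With $F:=C[N,T]\,C[T,T]^{-1/2}$, we have $C=R+FF^{\mathsf T}$ and

$$f(S)=\operatorname{ldet}(I+Q(S)),\qquad Q(S):=F_S^{\mathsf T}R[S,S]^{-1}F_S.$$

A subscript $S$ on a matrix selects rows. Conversely, every $R\succ0$ and every $F$ define an instance. We write $D_w$ for the diagonal matrix with diagonal $w$, $\chi_S$ for the characteristic vector of $S$, and $\circ$ for the entrywise product. The $l$th greatest eigenvalue is $\lambda_l(\cdot)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 2. Complexity

In this section we construct instances in which a good design, if one exists, both cancels the correlated residuals and measures the targets along orthogonal directions. Otherwise, no design gains appreciably in either way.

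An instance of Label Cover is a biregular bipartite graph with a map $p_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies $e$ if $p_e$ sends the label of its left end to the label of its right end. For each $\eta'>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta'$ can be [3,9,22].

We need a variant. A *test* consists of $k$ distinct variables and a set of *admissible* tuples in $\Sigma^k$.

**Lemma 2.1.** *For integers $k\ge2$, $\Lambda\ge1$ and real $\eta>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish the following cases, given a system of tests in which all variables occur equally often.*

*(a) Some assignment of labels to the variables is admissible for every test.*

*(b) Whenever each variable is given a list of at most $\Lambda$ labels, at most a fraction $\eta$ of the tests have an admissible tuple that agrees with the lists in two or more positions.*

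**Proof.** Start from Label Cover with $\eta'=\eta/(k\Lambda)^2$. The variables are the pairs $(u,i)$, where $u$ is a left vertex and $1\le i\le k$. For each right vertex and each sequence $e_1,\dots,e_k$ of edges at it, repetitions allowed, form a test on $(u_1,1),\dots,(u_k,k)$, where $u_i$ is the left end of $e_i$. A tuple is admissible if $p_{e_1}(\ell_1)=\dots=p_{e_k}(\ell_k)$. By biregularity, all variables occur equally often. A labeling that satisfies every edge gives (a).

In the other case, fix lists and positions $i\ne i'$. Let $\theta$ be the fraction of tests having an admissible tuple that agrees with the lists at $i$ and $i'$. Label each left vertex $u$ by a random member of the list of $(u,i)$. Label each right vertex by choosing a random incident edge $e'$, with left end $u'$, and applying $p_{e'}$ to a random member of the list of $(u',i')$. Use arbitrary labels when lists are empty. The expected fraction of satisfied edges is at least $\theta/\Lambda^2$. Hence $\theta\le\eta/k^2$, and summing over pairs of positions gives (b). ∎

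Fix a rational $\gamma\in(0,1]$, and fix $\rho>0$ and $0<\varepsilon<1/2$. Let $G_0$ be the Gram matrix of the columns of a $\lfloor\varepsilon d\rfloor\times d$ matrix with independent, uniformly random entries $\pm\lfloor\varepsilon d\rfloor^{-1/2}$. It has unit diagonal and rank at most $\varepsilon d$. By the restricted-isometry theorem [4, Theorem 5.2], there is $\delta\in(0,\varepsilon]$, depending only on $\varepsilon$, such that with probability tending to one as $d\to\infty$,

$$G_0[K,K]\succeq(1-\varepsilon)I\quad\text{whenever }|K|\le\delta d.\tag{5}$$

Let $k\ge1/\varepsilon$ be a power of 4, let $\Lambda:=\lceil k/(\delta\varepsilon)\rceil$, and let $\eta:=\varepsilon/\Lambda$. Take a system from Lemma 2.1, and put $B:=k|\Sigma|^k$. Repeat all tests equally often, so that each variable lies in $d$ tests, where $d$ exceeds a sufficiently large constant depending on $\gamma,\rho,\varepsilon$. Set

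$$s=t:=d\cdot(\text{number of variables})=k\cdot(\text{number of tests}).$$

Each variable owns a block of $d$ targets. A *link* is a triple $(q,u,\ell)$, where $q$ is a test, $u$ is one of its variables and $\ell\in\Sigma$. The $d$ links with a given $(u,\ell)$ form a *bundle*. The elements of $N$ are the triples $(q,\sigma,i)$, where $\sigma$ is admissible for $q$ and $1\le i\le k$. Each test has at most $B$ such elements. We define three matrices.

1. The matrix $P$ has rows indexed by $N$ and columns indexed by links. Fix a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$. Row $(q,\sigma,i)$ of $P$ carries its $i$th row on the $k$ links $(q,u,\sigma_u)$, and is zero elsewhere.
2. The matrix $\Theta$ has rows indexed by links and columns indexed by $T$. The rows of bundle $(u,\ell)$ carry a Haar-random matrix from $SO(d)$ in the block of $u$, and are zero elsewhere. These matrices are independent.
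3. The matrix $G$ is indexed by links and is block diagonal, with one copy of $G_0$ for each bundle.

The instance is

$$R:=\gamma I+(1-\gamma)PGP^{\mathsf T},\qquad F:=\sqrt{\gamma\rho}\,P\Theta.$$

The nonzero entries of a row of $P$ lie in different bundles, so $R$ has unit diagonal and satisfies (2).

**Lemma 2.2.** *In case (a), $z\ge(1-\varepsilon)t\ln(1+\rho)$.*

**Proof.** Let $S$ contain, for each test, the $k$ elements whose tuple is given by the satisfying assignment. They use exactly one bundle for each variable. Restricted to these $t$ links, both $P_S$ and $\Theta$ are orthogonal matrices, and $G$ has rank at most $\varepsilon t$. Therefore $F_SF_S^{\mathsf T}=\gamma\rho I$, and $R[S,S]$ has eigenvalue $\gamma$ with multiplicity at least $(1-\varepsilon)t$. The claim follows from $f(S)=\operatorname{ldet}(I+\gamma\rho R[S,S]^{-1})$. ∎

The gradient of $Z\mapsto\operatorname{ldet}(I+Z^{\mathsf T}Z)$ is $2Z(I+Z^{\mathsf T}Z)^{-1}$, whose spectral norm is at most one. Consequently,

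$$|\operatorname{ldet}(I+Z^{\mathsf T}Z)-\operatorname{ldet}(I+\tilde Z^{\mathsf T}\tilde Z)|\le\|Z-\tilde Z\|_*.\tag{6}$$

Put $\rho':=\gamma\rho/(1-\varepsilon)$. Given $S$, let $n_q$ be the number of its elements that belong to test $q$.

**Lemma 2.3.** *In case (b), for every $S$ with $|S|\le t$ there is a matrix $W\succeq0$, indexed by links and independent of $\Theta$ and $G_0$, with the following properties.*

1. *$W$ is block diagonal, with one block $W_q$ for each test. The rank and trace of $W_q$ are at most $n_q$.*
2. *In each bundle, at most $\delta d$ links index a nonzero row of $W$.*
3. *If (5) holds, then $f(S)\le\operatorname{ldet}(I+\rho'\Theta^{\mathsf T}W\Theta)+3t\sqrt{\rho\varepsilon}$.*

**Proof.** The matrix $P_S$ has at most $kt$ nonzero columns. Call a bundle *heavy* if it contains more than $\delta d$ of them, and call a variable *crowded* if it has more than $\Lambda$ heavy bundles. There are at most $kt/(\delta d\Lambda)\le\varepsilon t/d$ crowded variables. Give each of these the empty list, and give every other variable the labels of its heavy bundles. Call a test *exceptional* if it has an admissible tuple agreeing with these lists in at least two positions.

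Partition the columns to write $P_S=P^0+P^1+P^2+P^3$, as follows. The matrix $P^0$ retains the bundles that are not heavy, and $P^1$ retains the heavy bundles of crowded variables. Of the remaining links, $P^2$ retains those in exceptional tests and $P^3$ retains the rest.

The variables of a test are distinct, so corresponding rows of $P^i\Theta$ and $P^i$ have equal norms. In particular, $\|P^i\Theta\|_F^2\le t$. The matrix $P^1\Theta$ has at most $\varepsilon t$ nonzero columns. By (b), $P^2$ has at most $\eta t\Lambda=\varepsilon t$ nonzero columns. Each row of $P^3$ has at most one nonzero entry, so $\|P^3\Theta\|_F^2\le t/k\le\varepsilon t$. Since $\|Z\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F$, we obtain $\|P^i\Theta\|_*\le t\sqrt\varepsilon$ for $i=1,2,3$. Now (6) and $R\succeq\gamma I$ give

$$f(S)\le\operatorname{ldet}\big(I+\gamma\rho\,\Theta^{\mathsf T}(P^0)^{\mathsf T}R[S,S]^{-1}P^0\Theta\big)+3t\sqrt{\rho\varepsilon}.$$

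Discarding the heavy bundles from $G$, and applying (5) to the others, yields

$$R[S,S]\succeq(1-\varepsilon)R^0,\qquad R^0:=\gamma I+(1-\gamma)P^0(P^0)^{\mathsf T}.$$

Thus $W:=(P^0)^{\mathsf T}(R^0)^{-1}P^0$ has properties 2 and 3.

Different tests use disjoint links, so $W$ is block diagonal. The block of $P^0(P^0)^{\mathsf T}$ for test $q$ has $n_q$ eigenvalues, with sum at most $n_q$. The nonzero eigenvalues of $W_q$ are obtained from these by the map $\xi\mapsto\xi/(\gamma+(1-\gamma)\xi)$. This map is increasing and concave, and it fixes 1. Property 1 follows from Jensen's inequality. ∎

**Lemma 2.4.** *For $d$ sufficiently large, every $W$ from Lemma 2.3 satisfies*

$$\mathbb E\operatorname{ldet}(I+\rho'\Theta^{\mathsf T}W\Theta)\le t\Big(\psi(\gamma\rho)+\ln\frac{1+\varepsilon}{(1-\varepsilon)^2}\Big).$$

**Proof.** We use Lindeberg's method of replacing one term at a time. Pad $W_q$ with zeros, and let $M_q:=\Theta^{\mathsf T}W_q\Theta$. Order the tests. At test $q$, reveal the rows of $\Theta$ indexed by the nonzero rows of $W_q$.

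These rows belong to different bundles, so they are independent given the past. Each is uniform on the unit sphere of a subspace of its variable's block. By property 2, that subspace has dimension at least $(1-\varepsilon)d$. Let $\Pi_\omega$ be the projection onto the block of the variable of link $\omega$. The cross terms have mean zero, so

$$\mathbb E[M_q\mid\text{past}]\preceq\Delta_q:=\frac{1}{(1-\varepsilon)d}\sum_\omega(W_q)_{\omega\omega}\Pi_\omega.$$

The matrix $\Delta_q$ is deterministic, with $\operatorname{tr}\Delta_q\le n_q/(1-\varepsilon)$ and $\|\Delta_q\|\le2B/d$.

Let $\beta$ attain the minimum defining $\psi(\gamma\rho)$, and put $\kappa:=(1+\varepsilon)\beta\rho'$. Take $d$ large enough that $2\kappa B/d\le\varepsilon$. Suppose that $A\succeq I$ is determined by the past, and let $\tau:=\operatorname{tr}(A^{-1}\Delta_q)$. Apply $\ln(1+\xi)\le\beta\xi+\beta-1-\ln\beta$ to the at most $n_q$ nonzero eigenvalues of $\rho'A^{-1}M_q$. This gives

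$$\mathbb E[\operatorname{ldet}(A+\rho'M_q)\mid\text{past}]\le\operatorname{ldet}A+\beta\rho'\tau+n_q(\beta-1-\ln\beta).$$

The eigenvalues of $\kappa A^{-1}\Delta_q$ lie in $[0,\varepsilon]$, where $\ln(1+\xi)\ge\xi/(1+\varepsilon)$. Hence

$$\operatorname{ldet}(A+\kappa\Delta_q)\ge\operatorname{ldet}A+\beta\rho'\tau.$$

Use these two inequalities with $A=I+\rho'\sum_{q'<q}M_{q'}+\kappa\sum_{q'>q}\Delta_{q'}$, and sum over $q$. The sum telescopes to

$$\mathbb E\operatorname{ldet}\Big(I+\rho'\sum_qM_q\Big)\le\operatorname{ldet}\Big(I+\kappa\sum_q\Delta_q\Big)+t(\beta-1-\ln\beta).$$

By the arithmetic-geometric mean inequality, the first term on the right is at most $t\ln(1+\kappa/(1-\varepsilon))$. Substituting for $\kappa$ completes the proof. ∎

**Theorem 2.5.** *Fix a rational $\gamma\in(0,1]$ and $\rho,\theta>0$. Every problem in NP has a randomized polynomial-time reduction to MERSP instances satisfying (2), with $s=t$, such that with probability at least $0.9$,*

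$$z\ge s(\ln(1+\rho)-\theta)\ \text{ for yes-instances},\qquad z\le s(\psi(\gamma\rho)+\theta)\ \text{ for no-instances}.$$

**Proof.** Lemma 2.2 handles case (a). In case (b), fix $S$ with $|S|\le t$. By (6) and $\|W\|\le B$, the function in Lemma 2.4 is $\sqrt{\rho'Bt}$-Lipschitz in $\Theta$ for the Frobenius norm.

An $L$-Lipschitz function of independent Haar matrices in $SO(d)$, for the $\ell_2$-sum of their Frobenius metrics, exceeds its mean by $r$ with probability at most $\exp(-(d-2)r^2/(24L^2))$ [15, Theorem 5.17]. For $r=\varepsilon t$ and large $d$, this is at most $\exp(-(B+1)t)$. There are at most $2^{Bt}$ sets $S$. Thus, except with probability tending to zero as $d\to\infty$, property (5) holds and all of these sets satisfy

$$f(S)/t\le\psi(\gamma\rho)+\ln\frac{1+\varepsilon}{(1-\varepsilon)^2}+\varepsilon+3\sqrt{\rho\varepsilon}.$$

If $n\le s$, append observables that are independent of everything else; these contribute nothing to $f$. The matrix $R$ is rational. With probability as close to one as we wish, we can generate the Haar matrices accurately enough, in polynomial time, to output a rational $\tilde F$ with $\|\tilde F-F\|_*\le\varepsilon\sqrt\gamma$. By (6), this changes each $f(S)$ by at most $\varepsilon$. Taking $\varepsilon$ small in terms of $\theta$ and $\rho$ proves the theorem. ∎

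**Corollary 2.6.** *Fix a rational $\gamma\in(0,1]$ and $\alpha'>\alpha(\gamma)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does either of the following on all MERSP instances satisfying (2):*

1. *return a feasible $S$ with $\mathbb Ef(S)\ge\alpha'z$;*
2. *return, with probability at least $2/3$, a bound $\bar z$ with $z\le\bar z\le z/\alpha'$.*

**Proof.** Take $\alpha''\in(\alpha,\alpha')$. Choose $\rho$, and then $\theta$, so that $\psi(\gamma\rho)+\theta<\alpha''(\ln(1+\rho)-\theta)$. Since $f(S)\le z$, an algorithm of the first kind achieves $f(S)\ge\alpha''z$ with probability at least $\alpha'-\alpha''$. After a constant number of repetitions, either algorithm distinguishes the cases of Theorem 2.5. ∎

## 3. A continuous relaxation

In this section we construct $g$ and prove the first inequality in (4). For $w\in\mathbb R_+^N$, let

$$J(w):=\operatorname{ldet}(I+D_w(C-\gamma I))-\operatorname{ldet}(I+D_w(R-\gamma I)).$$

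Then $f(S)=J(\chi_S/\gamma)$. The function $x\mapsto J(x/\gamma)$ is the complementary NLP relaxation of [2], with a multiple of the identity as its diagonal parameter. We scale its argument coordinatewise and charge for the scaling:

$$v(x,\pi):=J(x\circ\exp\pi)+\sum_{j\in N}x_j(\exp\pi_j-1-\pi_j),\qquad g(x):=\inf_{\pi\in\mathbb R^N}v(x,\pi).$$

Write $R-\gamma I=LL^{\mathsf T}$ with $L$ square, and let $\zeta_j^{\mathsf T}$ be row $j$ of $Z:=(F\mid L)$. Thus $ZZ^{\mathsf T}=C-\gamma I$. Let $\mathcal V$ be the set of $(t+n)\times t$ matrices $V$ with $V^{\mathsf T}V\preceq I$ whose upper $t\times t$ block $V_1$ is nonsingular. Denote the lower block by $V_2$, and put

$$c(V):=\operatorname{tr}(V^{\mathsf T}V)-t-\operatorname{ldet}(V_1^{\mathsf T}V_1).$$

**Lemma 3.1.** *For $w,x\in\mathbb R^N_+$,*

$$J(w)=\min_{V\in\mathcal V}\Big\{c(V)+\sum_jw_j\|V^{\mathsf T}\zeta_j\|^2\Big\},\tag{7}$$

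$$g(x)=\inf_{V\in\mathcal V}\Big\{c(V)+\sum_jx_j\ln(1+\|V^{\mathsf T}\zeta_j\|^2)\Big\}.\tag{8}$$

**Proof.** Let $A$ be the Schur complement of the block $I+L^{\mathsf T}D_wL$ in $I+Z^{\mathsf T}D_wZ$, so that $J(w)=\operatorname{ldet}A$. Ignore the constraint $V^{\mathsf T}V\preceq I$ at first. Minimizing the expression in (7) over $V_2$ leaves

$$\operatorname{tr}(V_1^{\mathsf T}AV_1)-t-\operatorname{ldet}(V_1^{\mathsf T}V_1).$$

Its minimum is $\operatorname{ldet}A$, attained when $V_1^{\mathsf T}AV_1=I$. The minimizer satisfies $V^{\mathsf T}(I+Z^{\mathsf T}D_wZ)V=I$, so it lies in $\mathcal V$.

For (8), substitute (7) into the definition of $g$ and exchange the two infima. For $\xi\ge0$, the minimum of $(1+\xi)\exp\pi_j-1-\pi_j$ is $\ln(1+\xi)$, attained at $\pi_j=-\ln(1+\xi)$. ∎

In particular, $J$ and $f$ are nondecreasing. Since $\|V^{\mathsf T}\zeta_j\|^2\le C_{jj}$ on $\mathcal V$, we may restrict $\pi_j$ to $[-\ln(1+C_{jj}),0]$.

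**Theorem 3.2.** *The function $g$ is concave, nondecreasing and Lipschitz on $\mathbb R^N_+$, with $g(0)=0$. For each $x\ge0$, the function $v(x,\cdot)$ is convex.*

**Proof.** By (8), $g$ is an infimum of affine functions whose $j$th coefficients lie in $[0,\ln(1+C_{jj})]$. Also $g(0)=J(0)=0$.

Let $w=x\circ\exp\pi$. For $A\succeq0$, the function

$$\pi\mapsto\operatorname{ldet}(I+D_wA)=\ln\sum_{S\subseteq N}\det A[S,S]\prod_{j\in S}w_j$$

is convex. Its Hessian is $\operatorname{Diag}(K)-K\circ K$, where $K:=I-(I+D_w^{1/2}AD_w^{1/2})^{-1}$. Since $0\preceq K\preceq D_w^{1/2}AD_w^{1/2}$, the Hessian is at most $D_w\operatorname{Diag}(A)$. Applying these facts to $C-\gamma I$ and $R-\gamma I$ gives $\nabla^2_\pi v\succeq-(1-\gamma)D_w+D_w\succeq0$. ∎

**Theorem 3.3.** *Assume (2). For every $S\subseteq N$,*

$$g(\chi_S)\ge\sum_{l=1}^t\psi(\gamma\lambda_l(Q(S)))\ge\alpha f(S).$$

*Consequently, $g(x)\ge\alpha\hat f(x)$ for all $x\in[0,1]^N$.*

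**Proof.** Fix $V\in\mathcal V$. Write $Q=Q(S)$ and $E:=Z_SV=F_SV_1+L_SV_2$. Hadamard's inequality gives

$$\sum_{j\in S}\ln(1+\|V^{\mathsf T}\zeta_j\|^2)\ge\operatorname{ldet}(I+EE^{\mathsf T})=\operatorname{ldet}(I+E^{\mathsf T}E).$$

The matrix $U:=(\sqrt\gamma\,I\mid-L_S)$ satisfies

$$UU^{\mathsf T}=R[S,S],\qquad F_SV_1=U\begin{pmatrix}E/\sqrt\gamma\\V_2\end{pmatrix}.$$

Because $U^{\mathsf T}(UU^{\mathsf T})^{-1}U\preceq I$ and $\gamma\le1$, it follows that $\gamma V_1^{\mathsf T}QV_1\preceq E^{\mathsf T}E+V_2^{\mathsf T}V_2$. By monotonicity and concavity of $\operatorname{ldet}$,

$$\operatorname{ldet}(I+\gamma V_1^{\mathsf T}QV_1)\le\operatorname{ldet}(I+E^{\mathsf T}E)+\operatorname{tr}(V_2^{\mathsf T}V_2).$$

With $X:=V_1V_1^{\mathsf T}$, the expression in (8) at $x=\chi_S$ is therefore at least

$$\operatorname{tr}X-t+\operatorname{ldet}(X^{-1}+\gamma Q).\tag{9}$$

Fiedler's inequality [10] states that $\det(A+A')\ge\prod_l(\lambda_l(A)+\lambda_l(A'))$ for $A,A'\succeq0$. Setting $\beta_l:=1/\lambda_l(X^{-1})$, we find that (9) is at least

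$$\sum_l\big[\beta_l-1-\ln\beta_l+\ln(1+\gamma\beta_l\lambda_l(Q))\big]\ge\sum_l\psi(\gamma\lambda_l(Q)).$$

By (3), this is at least $\alpha\sum_l\ln(1+\lambda_l(Q))=\alpha f(S)$. Finally, if a random set $S$ has marginals $x$, concavity gives $g(x)\ge\mathbb Eg(\chi_S)\ge\alpha\,\mathbb Ef(S)$. ∎

Thus maximizing $g/\alpha$ over the continuous relaxation of any constraints gives an upper bound on $z$. We close the section with the properties of $\alpha$ quoted in Section 1.

**Lemma 3.4.** *If $\gamma\le1/2$, then $\alpha(\gamma)=\gamma$. If $1/2<\gamma\le1$, then $1-1/(4\gamma)\le\alpha(\gamma)<\gamma$. In both cases $\alpha(\gamma)>1-e^{-\gamma}$.*

**Proof.** The minimizer $\beta\in(0,1]$ in (3) solves $\xi\beta^2=1-\beta$, and $\psi'(\xi)=\beta^2$. At $\xi=\gamma\rho$, this gives

$$(1+\rho)\frac{d}{d\rho}\psi(\gamma\rho)=\gamma\beta^2-\beta+1.$$

The right side is at least $\gamma$ when $\gamma\le1/2$, and is always at least $1-1/(4\gamma)$. Integration yields the lower bounds. The upper bounds follow from $\psi(\xi)=\xi-\xi^2+O(\xi^3)$, which makes the ratio in (3) equal to $\gamma(1+(1/2-\gamma)\rho+O(\rho^2))$. The last claim follows from $\gamma>1-e^{-\gamma}$ and from $4\gamma e^{-\gamma}>1$ on $[1/2,1]$. ∎

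## 4. A determinantal design

We now show that the value $g(x)$ is achieved by a random design that ignores the targets. For $A\succ0$ and $y>0$, define the distribution

$$\mu_{A,y}(S):=\frac{\det A[S,S]\prod_{j\in S}y_j}{\det(I+D_yA)},\qquad S\subseteq N.$$

The following properties of such distributions are standard (see [12] for background).

**Lemma 4.1.** *The marginals $r$ of $\mu_{A,y}$ satisfy $r_j\le y_jA_{jj}/(1+y_jA_{jj})$. Moreover, for every $u>0$,*

$$\mathbb E\prod_{j\in S}u_j\le\exp\Big(\sum_jr_j(u_j-1)\Big).\tag{10}$$

**Proof.** Let $K:=I-(I+D_y^{1/2}AD_y^{1/2})^{-1}$, so that $0\prec K\prec I$. Then

$$\mathbb E\prod_{j\in S}u_j=\frac{\det(I+D_uD_yA)}{\det(I+D_yA)}=\det\big(I+K^{1/2}(D_u-I)K^{1/2}\big).$$

Differentiating at $D_u=I$ gives $r_j=K_{jj}$. The two claims follow from $(X^{-1})_{jj}\ge1/X_{jj}$ and $\det X\le\exp\operatorname{tr}(X-I)$, both valid for $X\succ0$. ∎

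For $x\in(0,1)^N$, the function $\theta\mapsto\operatorname{ldet}(I+D_{\exp\theta}C)-x^{\mathsf T}\theta$ is strictly convex and coercive, because every principal minor of $C$ is positive. Its minimizer gives the unique $y=\exp\theta$ for which $\mu_{C,y}$ has marginals $x$. We call this distribution $\mu_x$.

For general $x\in[0,1]^N$, apply the same construction to the sets that contain every $j$ with $x_j=1$ and no $j$ with $x_j=0$. The result is the limit of $\mu_{C,y}$ as the corresponding $y_j$ tend to $\infty$ or $0$. A rescaling of the observables is absorbed into $y$, so $\mu_x$ does not depend on our normalization, or on $T$.

**Theorem 4.2.** *Assume (2). For every $x\in[0,1]^N$, $\ \mathbb E_{\mu_x}f(S)\ge g(x)$. Hence (4) holds.*

**Proof.** By continuity of $g$, we may assume that $x\in(0,1)^N$. Let $\mu:=\mu_x=\mu_{C,y}$. Let $\nu:=\mu_{R,y}$, with the same $y$, and let $r$ be the marginals of $\nu$. By the definitions,

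$$f(S)=\ln\frac{\det(I+D_yC)}{\det(I+D_yR)}+\ln\frac{\mu(S)}{\nu(S)}.\tag{11}$$

Put $w_j:=y_j/(1+\gamma y_j)$. The factorization $I+D_yA=(I+\gamma D_y)(I+D_w(A-\gamma I))$ shows that the first term in (11) equals $J(w)$. Since $R$ has unit diagonal, Lemma 4.1 gives $r_j\le y_j/(1+y_j)\le w_j$. The first term is therefore at least $J(r)$.

For the second term, let $u_j:=x_j/r_j$. Jensen's inequality gives

$$\ln\mathbb E_\nu\prod_{j\in S}u_j=\ln\mathbb E_\mu\Big[\frac{\nu(S)}{\mu(S)}\prod_{j\in S}u_j\Big]\ge\sum_jx_j\ln u_j-\mathbb E_\mu\ln\frac{\mu(S)}{\nu(S)}.$$

By (10), the left side is at most $\sum_j(x_j-r_j)$. Taking expectations in (11), we conclude that

$$\mathbb E_\mu f(S)\ge J(r)+\sum_j\Big(r_j-x_j-x_j\ln\frac{r_j}{x_j}\Big).$$

The right side is $v(x,\pi)$ for $\pi_j=\ln(r_j/x_j)$, so it is at least $g(x)$. Theorem 3.3 and the definition of $\hat f$ supply the other inequalities in (4). ∎

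**Corollary 4.3.** *Let $S'$ be any random subset of $N$, with marginals $x$, and let $S$ have distribution $\mu_x$. Then, simultaneously for every set of targets $T$ that is jointly Gaussian with the observables with positive-definite covariance,*

$$\mathbb E[H(S)-H_T(S)]\ge\alpha(\gamma_T)\,\mathbb E[H(S')-H_T(S')],$$

*where $\gamma_T$ is the least eigenvalue of the residual correlation matrix for $T$.*

Independent sampling does not have this property. Take one target, $R=I$, and $f(S)=\ln(1+\rho|S|)$, and let $S'$ be a uniformly random singleton. As $\rho\to\infty$ and then $n\to\infty$, independent sampling keeps a fraction tending to $1-1/e$, whereas $\alpha(1)\ge3/4$.

## 5. Solving and rounding the relaxation

By Theorem 3.2, evaluating $g$ is a convex minimization over an explicit box, and maximizing $g$ over a polytope is a convex program. Finding the vector $y$ for $\mu_x$ is also a convex minimization over an explicit box. Indeed, $x_j/((1-x_j)y_j)$ is an average of conditional variances of observation $j$, so it lies in $[\gamma,C_{jj}]$. The ellipsoid method [11] solves these problems in time polynomial in the input length and the number of digits required. The spectral algorithm of [12] then samples from $\mu_x$.

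Unless $f$ is identically zero, $\max_jf(\{j\})$ is at least inverse-exponential in a polynomial of the input length. Numerical errors can therefore be absorbed into $\varepsilon$ in the algorithms below, and we suppress them.

For side constraints of any number and sign, let $x^*$ maximize $g$ over their continuous relaxation. By (4), $\mu_{x^*}$ meets the constraints in expectation and has expected value at least $\alpha z$.

To meet the constraints with certainty, we consider the *packing* CMERSP. Here $a_{ij}\ge0$ and $b_i>0$ in (1), and the cardinality constraint is $|S|\le s$, which we number as constraint $i=0$. Since $f$ is nondecreasing, the case $m=0$ is the MERSP. Let $x^*$ attain

$$g^*:=\max\Big\{g(x):x\in[0,1]^N,\ \sum_ja_{ij}x_j\le b_i,\ i=0,\dots,m\Big\}.$$

For $0<\varepsilon\le1/3$, put

$$\delta:=\frac{\varepsilon^2}{2\ln((m+1)/(\alpha\varepsilon))}.$$

**Theorem 5.1.** *Consider a packing CMERSP satisfying (2), with $a_{ij}\le\delta b_i$ for all $j$ and all $i=0,\dots,m$. Draw $S$ from $\mu_{(1-\varepsilon)x^*}$, and replace it by the empty set if it is infeasible. The result has expected value at least $(1-2\varepsilon)g^*$. In particular,*

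$$(1-2\varepsilon)g^*\le z\le g^*/\alpha.$$

**Proof.** The upper bound on $z$ follows from Theorem 3.3. Before the replacement, Theorems 4.2 and 3.2 give $\mathbb Ef(S)\ge g((1-\varepsilon)x^*)\ge(1-\varepsilon)g^*$.

Let $\ell_i:=\sum_{j\in S}a_{ij}/b_i$ and $\ell:=\max_i\ell_i$. If $\ell>1$, then $\chi_S/\ell$ is feasible for the relaxation, so

$$\alpha f(S)\le g(\chi_S)\le\ell\,g(\chi_S/\ell)\le\ell g^*.$$

Apply (10) to the distribution of $S$, with $u_j=\exp(\varepsilon a_{ij}/(\delta b_i))$. By convexity, $u_j-1\le(e^\varepsilon-1)a_{ij}/(\delta b_i)$. Therefore

$$\mathbb E\exp(\varepsilon\ell_i/\delta)\le\exp\big((e^\varepsilon-1)(1-\varepsilon)/\delta\big)\le\exp\big((\varepsilon-\varepsilon^2/2)/\delta\big).$$

Since $\delta\le\varepsilon$, we have $\ell_i\le\exp(\varepsilon(\ell_i-1)/\delta)$ whenever $\ell_i>1$. It follows that

$$\mathbb E[\ell\,\mathbf 1_{\ell>1}]\le(m+1)\exp(-\varepsilon^2/(2\delta))=\alpha\varepsilon.$$

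The replacement thus costs at most $\varepsilon g^*$ in expectation. ∎

For fixed $m$, large coefficients can be handled by partial enumeration. The usual justification relies on submodularity, and the next lemma takes its place.

**Lemma 5.2.** *Assume (2). If $E_1,\dots,E_p$ are disjoint subsets of $S$, each with at most $h$ elements, then*

$$\sum_{k=1}^p\big(f(S)-f(S\setminus E_k)\big)\le\frac h\gamma f(S).$$

**Proof.** Let $A:=R[S,S]^{-1}$, $U:=AF_S$ and $Q:=Q(S)$. For $E=E_k$, block inversion gives

$$0\preceq Q-Q(S\setminus E)=U_E^{\mathsf T}A[E,E]^{-1}U_E\preceq h\,U_E^{\mathsf T}U_E,$$

because $A[E,E]^{-1}\preceq R[E,E]\preceq hI$. The sum of these matrices over $k$ is at most $hU^{\mathsf T}U\preceq(h/\gamma)Q$.

Restricting to the range of $Q$, we may assume that $Q\succ0$. Then $X_k:=Q^{-1/2}Q(S\setminus E_k)Q^{-1/2}$ satisfies $0\preceq X_k\preceq I$ and $\sum_k(I-X_k)\preceq(h/\gamma)I$.

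For $\|\xi\|\le1$, Jensen's inequality gives $\ln(1+\xi^{\mathsf T}Q\xi)\ge\xi^{\mathsf T}\ln(I+Q)\,\xi$. Sum this over $\xi=X_k^{1/2}u$, with $u$ ranging over an orthonormal eigenbasis of $X_k^{1/2}QX_k^{1/2}$. We obtain

$$f(S\setminus E_k)=\operatorname{ldet}(I+X_k^{1/2}QX_k^{1/2})\ge\operatorname{tr}(X_k\ln(I+Q)).$$

Subtract this from $f(S)=\operatorname{tr}\ln(I+Q)$, and sum over $k$. ∎

**Theorem 5.3.** *For fixed $m\ge0$, $\gamma\in(0,1]$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm that, given a packing CMERSP satisfying (2), returns a feasible $S$ with $\mathbb Ef(S)\ge(\alpha(\gamma)-\varepsilon)z$.*

**Proof.** It suffices to obtain the ratio $(1-3\varepsilon)\alpha$ for $\varepsilon\le1/3$. Let $h:=(m+1)/\delta$ and $p:=\lceil h/(\gamma\varepsilon)\rceil$. For each feasible $S_0$ with at most $ph$ elements, proceed as follows.

Condition on the observations in $S_0$, and subtract their costs from the budgets. Among the other indices, retain those whose coefficients are all at most $\delta$ times the corresponding remaining budgets. Constraints with no remaining budget are then vacuous. The new objective is $S\mapsto f(S_0\cup S)-f(S_0)$. Its residual matrix is a principal submatrix of a Schur complement of $R$. That matrix is at least $\gamma I$ and has diagonal entries at most one, so it satisfies (2). Apply Theorem 5.1, and add $S_0$ to the result. Finally, return the best set found.

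For the analysis, let $S^*$ be optimal. Starting from $S^1:=\emptyset$, let $E_k$ consist of the elements of $S^*\setminus S^k$ that are not retained when $S_0=S^k$, and let $S^{k+1}:=S^k\cup E_k$. Each constraint accounts for at most $1/\delta$ elements of $E_k$, so $|E_k|\le h$. By Lemma 5.2, some $k\le p$ satisfies $f(S^*\setminus E_k)\ge(1-\varepsilon)z$.

The algorithm tries $S_0=S^k$, and $S^*\setminus S^{k+1}$ is feasible for that subproblem. The expected value of that trial is therefore at least

$$f(S^k)+(1-2\varepsilon)\alpha\big(f(S^*\setminus E_k)-f(S^k)\big)\ge(1-3\varepsilon)\alpha z.\qquad∎$$

Because $\mu_x$ does not depend on the targets, the proofs in this section apply unchanged to a nonnegative weighted sum of the objectives of several target sets, each satisfying (2). One uses the same weighted sum of their relaxations.

Theorem 5.3 and Corollary 2.6 together give the following.

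**Corollary 5.4.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a rational $\gamma\in(0,1]$. On instances satisfying (2), with the number of targets unrestricted, the supremum of the expected approximation ratios attainable in randomized polynomial time is exactly $\alpha(\gamma)$. This holds for the MERSP, and for the packing CMERSP with any fixed number of side constraints.*
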